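# Minimax-Optimal Static Preference Queries via Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The information in a preference query depends on the reward that the query is meant to reveal. Static methods such as ED-PBRL avoid this circularity by designing for an indifferent user. Standard bounds allow this shortcut to cost a factor exponential in the reward range $B$. We determine its minimax cost under the D-criterion. When $B$ is large but small relative to the dimension per step, and options can be chosen freely, the best efficiency that a static design can guarantee is $(e+o(1))/B$. Drawing $K$ options independently from one policy that maximizes the ED-PBRL objective guarantees $(K(K-1)e^{2-K}+o(1))/B$, and this is tight. Three options are therefore the best fixed number. The optimal constant $e$ is reached when the number of options is random and follows the soliton distribution. Using $K$ different policies can be exponentially worse, and is never better by more than a factor $e^2$.

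## 1 Introduction

**Static Query Selection** Schacht et al. (2025) personalize a generative model by running $K$ exploration policies and asking a user to pick one of the $K$ outputs. Their method, ED-PBRL, fixes the policies before any answer arrives. It replaces the unknown choice probabilities by $1/K$, which leaves a concave problem over visitation measures.

**Users with Strong Preferences** Personalization matters most when the user is far from indifferent. A comparison between options whose rewards differ by $B$ carries information of order $e^{-B}$. Adaptive methods can look for close comparisons, but a static method cannot know where they are.

> *How much of the information promised at the design stage survives at the user's true reward, and which static design preserves the most?*

The answer depends on a feature of ED-PBRL that most classical choice designs lack: its options are sampled independently. Independent draws from one policy produce near-ties at every reward level. We show that these near-ties confine the exponential loss to a few directions of the parameter space.

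**Our contributions**

- We find the minimax D-efficiency of static designs with its sharp constant, $e/B$ (Theorem 4.1). For one query of bounded size per episode, we also find its order for every dimension and reward range (Theorem 4.2).
- We find the best fixed number of options, three, and an optimal random number of options (Sec. 4.2).
- We give non-asymptotic bounds on the spectrum of the true Fisher information. They hold for any policy, features and regularization (Theorems 5.2 and 5.3).
- We prove a sharp comparison between $K$ different policies and $K$ draws from their mixture, valid at every parameter (Theorem 5.4).

## 2 Related Work

**Preference Learning** Standard error bounds for fixed comparison data contain a factor exponential in $B$ (Shah et al., 2016; Zhu et al., 2023). Chen et al. (2025) obtain polynomial dependence by collecting data adaptively. Chen et al. (2022) use near-tied comparisons to rank items whose rewards have a large range. Li & Xu (2026) bound the error of the maximum likelihood estimator through the Fisher information at the true parameter, which is the matrix we study. Vojnović & Yun (2017) find diminishing returns from larger queries when rewards are bounded. For large $B$, we find that the returns become negative beyond three options.

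**Optimal Design for Choice Models** Lee & Oh (2026) compute multinomial logit designs at a given parameter. Han et al. (2026) prove a guarantee for plug-in pair designs when the true parameter is close to the guess. Closest to our question, Graßhoff & Schwabe (2008) construct maximin efficient designs for small Bradley–Terry models. Röttger et al. (2022) express the D-criterion for unstructured options through the matrix-tree theorem, and observe numerically that uniform designs lose efficiency as rewards spread. Walker et al. (2018) report from simulations that random designs are robust to wrong priors. We know of no earlier determination of the minimax efficiency in growing dimension, or of a polynomial guarantee for arbitrary features.

**Tools** We use the equivalence argument of Kiefer & Wolfowitz (1960) and the Gumbel representation of the logit model (McFadden, 1974). Rounding a D-optimal design by volume sampling follows the ideas of Nikolov (2015) and Singh & Xie (2018). Our entropy estimate adapts the bound of McKellips (2004) to Gumbel noise. The soliton distribution was introduced for erasure codes by Luby (2002).

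## 3 Problem Setting

### 3.1 Markov Decision Process

An episode has $H$ steps. At step $h$, a trajectory yields an option in a finite set $\mathcal X_h$, with features $\phi(x)\in\mathbb R^d$. The option is a state under state-based feedback and a prefix under truncated trajectory feedback. We identify a policy $\pi$ with its visitation measures $\pi_h$ on $\mathcal X_h$. Mixtures are allowed, so the feasible tuples $(\pi_h)_h$ form a compact convex set.

We call the MDP *free* if every tuple of distributions is feasible. The prompt MDP of Schacht et al. is free under state-based feedback. So is any deterministic generator whose complete outputs are compared, for which $H=1$.

### 3.2 Latent Reward and Preference Feedback

The reward is $r(x)=\theta^\top\phi(x)$. Let $\Theta_B$ be the set of $\theta$ for which $\max r-\min r\le B$ on each $\mathcal X_h$. Given a query $x_1,\dots,x_k$, with repeats allowed, the user picks position $i$ with probability $p_i\propto e^{r(x_i)}$. Writing $v^{\otimes2}=vv^\top$, the Fisher information of the query is

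$$J=\sum_{i<j}p_ip_j\big(\phi(x_i)-\phi(x_j)\big)^{\otimes2}.\tag{1}$$

This is the covariance of the chosen feature vector. A *design* $\xi$ is a law for the $H$ queries of an episode, and it is *static* if it does not depend on $\theta$. Its information is

$$I(\xi,\theta)=\sum_{h=1}^H\mathbb E_\xi J_h+\lambda\,\mathrm{Id},$$

where $\lambda\ge0$ is the regularization per episode.

### 3.3 Surrogate Objective and Efficiency

The ED-PBRL surrogate for policies $\pi^1,\dots,\pi^K$ depends only on their uniform mixture $\bar\pi$. It equals $\Sigma(\bar\pi)$, where

$$\Sigma(\pi)=\sum_{h=1}^H\operatorname{Cov}_{\pi_h}(\phi)+\lambda\,\mathrm{Id}.$$

Schacht et al. identify this matrix with the information at $\theta=0$. That information is in fact smaller by $K^{-2}\sum_{i,h}\operatorname{Cov}_{\pi^i_h}(\phi)$, because their derivation also factorizes the terms that pair an option with itself. We do not use the identification.

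Let $\pi^*$ maximize $\det\Sigma$, and assume $\Sigma(\pi^*)\succ0$. Define

$$\operatorname{Eff}(\xi,\theta)=\left(\frac{\det I(\xi,\theta)}{\det\Sigma(\pi^*)}\right)^{1/d}.$$

For $\lambda=0$, the reciprocal of Eff is the factor by which the budget must grow to reach the asymptotic confidence volume that the surrogate promises.

In a free MDP, $\operatorname{Eff}\le1$ for every design, even one that knows $\theta$. Indeed, $\mathbb EJ_h$ is at most the unconditional covariance of the chosen features, and the laws of the chosen options form a feasible policy.

## 4 Minimax Static Design for Preference Learning

### 4.1 The Price of Not Knowing the Reward

Let $\alpha$ be a distribution on $\{2,\dots,K\}$. The design $\xi(\pi,\alpha)$ draws $k\sim\alpha$ and compares $k$ independent trajectories of $\pi$. Set

$$g_\alpha(q)=\sum_k\alpha_k\,k(k-1)q^{k-2},\qquad a(\alpha)=\exp\int_0^1\log g_\alpha(q)\,dq.$$

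**Theorem 4.1 (Sharp minimax efficiency).** *Let $B\to\infty$ and $HB/d\to0$. Let $\mathcal M$ range over all free MDPs with horizon $H$ and dimension $d$, with any $\lambda\ge0$. Then*

$$\inf_{\mathcal M}\ \sup_{\xi}\ \inf_{\theta\in\Theta_B}\operatorname{Eff}(\xi,\theta)=\frac{e+o(1)}{B},$$

*where $\xi$ may use correlated options and queries of any size. For every fixed $\alpha$,*

$$\inf_{\mathcal M}\ \inf_{\theta\in\Theta_B}\operatorname{Eff}\big(\xi(\pi^*,\alpha),\theta\big)=\frac{a(\alpha)+o(1)}{B}.$$

*Both statements remain true if efficiency is measured against the best design that knows $\theta$.*

The next result shows where exponential loss begins.

**Theorem 4.2 (All regimes).** *Let $H=1$ and allow at most $K\ge2$ options per query. For all $d\ge1$ and $B>0$, the minimax efficiency is*

$$\frac{e^{-B/d}}{1+\min(B,d)}$$

*up to factors depending only on $K$.*

Both theorems follow from the bounds below. Appendix A.7 combines them.

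### 4.2 Reformulation through Noisy Rewards

**Lemma 4.3.** *Draw $X\sim\pi_h$ and let $U=r(X)+G$, with $G$ an independent standard Gumbel variable. Let $f$ and $F$ be the density and distribution function of $U$. For any function $r$, step $h$ of $\xi(\pi,\alpha)$ satisfies*

$$\mathbb EJ_h=\mathbb E\big[f(U)\,g_\alpha(F(U))\operatorname{Cov}(\phi(X)\mid U)\big].$$

The proof is in Appendix A.1. Informally, conditioning on one scalar affects few directions, and the geometric mean of $f(U)$ is at least about $1/B$. Since $F(U)$ is uniform, the geometric mean of $g_\alpha(F(U))$ is $a(\alpha)$.

**Fixed Query Size** If every query has $K$ options, then $a=K(K-1)e^{2-K}$.

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $a$ | 2 | **2.21** | 1.62 | 1.00 | 0.55 |

Consecutive values have ratio $(K+1)/(e(K-1))$, so the maximum is at $K=3$. Larger queries contain more pairs, but they mostly inform us about options with high reward.

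**Random Query Size** Every $\alpha$ satisfies $\int_0^1(1-q)g_\alpha(q)\,dq=1$. Jensen's inequality and $\int_0^1\log(1-q)\,dq=-1$ then give $a(\alpha)\le e$. Equality would require $g_\alpha(q)=1/(1-q)$, that is, $\alpha_k=1/(k(k-1))$ for all $k\ge2$. This is the soliton distribution.

Its truncation $\alpha^{(K)}$ is the law of $\min(K,\lceil1/V\rceil)$ for $V$ uniform on $(0,1)$, and has mean at most $2+\log K$. It satisfies $g(q)\ge(1-q^{K-1})/(1-q)$. Expanding the logarithm gives

$$\log a(\alpha^{(K)})\ \ge\ 1-\sum_{j\ge1}\frac1{j(j(K-1)+1)}\ \ge\ 1-\frac{2}{K-1}.\tag{2}$$

### 4.3 Limits of Static Designs

The *simplex instance* has $\lambda=0$ and $d+1$ options with features $0,e_1,\dots,e_d$. If $H>1$, each later step has a single option and can be ignored. Put $C_d=(d+1)^{1+1/d}/d$, so that $C_d\le4$ and $C_d\to1$.

**Theorem 4.4.** *The following hold on the simplex instance.*

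1. *Every static design has $\inf_{\Theta_B}\operatorname{Eff}\le C_d\,e/B$.*
2. *Fix $K$ and $\alpha$, and let $B,d\to\infty$. Suppose that queries have at most $K$ options, and that the law of the number of distinct options tends to $\alpha$. Then $\inf_{\Theta_B}\operatorname{Eff}\le(a(\alpha)+o(1))/B$.*
3. *If queries have at most $K$ options, then $\inf_{\Theta_B}\operatorname{Eff}\le 8K^2/\big(d(e^{B/d}-1)\big)$.*
4. *If $B/d\to0$, then $\sup_\xi\operatorname{Eff}(\xi,\theta)\to1$ uniformly over $\theta\in\Theta_B$.*

The proof is in Appendix A.5. By part 2, no static way of choosing $K$ distinct options improves on the guarantee of independent sampling.

## 5 The Algorithm and Guarantees

**Algorithm 1** (ED-PBRL with one policy)

> **Phase 1.** Maximize $\log\det\Sigma(\pi)$ over policies.
>
> **Phase 2.** In each episode, draw $k\sim\alpha$, sample $k$ independent trajectories of $\pi$, and record the user's choices.
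>
> **Phase 3.** Fit $\theta$ by regularized maximum likelihood.

Under state-based feedback, Phase 1 is the concave program of Schacht et al. with the D-criterion, so their Frank–Wolfe solver applies.

### 5.1 Theoretical Guarantees

Our bounds depend on the policy through one number. Let $\Sigma=\Sigma(\pi)\succ0$ and $\mu_h=\mathbb E_{\pi_h}\phi$. Define

$$\Lambda_h=\max_{x\in\operatorname{supp}\pi_h}\|\phi(x)-\mu_h\|^2_{\Sigma^{-1}},\qquad\Lambda_0=\lambda\operatorname{tr}\Sigma^{-1},\qquad\rho=\frac1d\sum_{h=0}^H\Lambda_h.$$

**Lemma 5.1.** *Always $\rho\ge1$. For $\pi=\pi^*$, we have $\rho=1$ in a free MDP. We have $\rho\le H$ whenever each option is reached with probability one by some policy.*

The last case covers truncated trajectory feedback in deterministic MDPs, with arbitrary prefix features.

In the next two theorems, the MDP, the policy and $\theta\in\Theta_B$ are arbitrary, and $I=I(\xi(\pi,\alpha),\theta)$. Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $\Sigma^{-1/2}I\,\Sigma^{-1/2}$.

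**Theorem 5.2 (The exponential loss is shared among directions).** *For $H\le n\le d$,*

$$(\nu_1\cdots\nu_n)^{1/n}\ \ge\ \frac1{(2Ke^K)^2}\left(\frac n{\rho d}\right)^{2K}\frac{e^{-HB/n}}{1+\min(B,n)}.$$

The usual estimate $p_i\ge e^{-B}/k$ loses $e^{-2B}$ in each of the $d$ directions. Here the whole determinant loses $e^{-B}$ once per step. The left side is at most $\nu_n$. So for fixed $K,\rho,\varepsilon$ and $\varepsilon d\ge H(B+1)$, all but $\varepsilon d$ eigenvalues are $\Omega(1/(1+B))$.

**Theorem 5.3 (Sharp constant).** *If $\beta=H(B+1)/d<1$, then*

$$\left(\frac{\det I}{\det\Sigma}\right)^{1/d}\ge\frac{a(\alpha)}{\rho^{K-1}(B+8)}\exp\left(-K\sqrt\beta\,\Big(7+\log\frac{\rho^2}\beta\Big)\right).$$

Appendices A.2–A.4 prove these three results.

### 5.2 One Policy or Several

The surrogate does not say how to divide $\bar\pi$ among $K$ policies. Giving every policy the whole mixture is nearly optimal at all parameters at once.

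**Theorem 5.4.** *Let $\xi$ run $\pi^1,\dots,\pi^K$ independently, and let $\bar\xi$ run $K$ independent copies of $\bar\pi$. For every $\theta$,*

$$I(\bar\xi,\theta)\succeq\kappa_K\,I(\xi,\theta),\qquad\kappa_K=\Big(1-\frac1K\Big)\Big(1-\frac2K\Big)^{K-2}>e^{-2},$$

*with $\kappa_2=1/2$. The constant $\kappa_K$ is optimal for every $K$.*

The proof is in Appendix A.6. Since the inequality is between matrices, it also applies to A- and V-designs.

## 6 Evaluation on Explicit Instances

**Diverse Policies** On the simplex instance with $K\mid d+1$, split the options into $K$ equal groups, and let $\pi^i$ be uniform on group $i$. These policies have disjoint supports and maximize the surrogate. Give group 1 reward $B$ and the other groups reward 0. Then $\operatorname{tr}I\le1-p_1^2\le2Ke^{-B}$, so

$$\operatorname{Eff}\le C_d\operatorname{tr}I\le8Ke^{-B}.$$

By Theorem 5.2, their mixture has efficiency $\Omega_K(1/B)$ for $1\le B\le d$. Thus Theorem 5.4 has no converse with a constant factor.

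**Classical Pair Designs** Take the options $\pm e_1,\dots,\pm e_d$ with $H=1$ and $\lambda=0$, so that $\Sigma(\pi^*)=\mathrm{Id}/d$. Comparing $e_i$ with $-e_i$ for uniform $i$ has efficiency 1 at $\theta=0$. At $\theta=\frac B2\mathbf 1$, its efficiency is at most $4e^{-B}$.

Two independent uniform options have the same sign with probability $1/2$. At the same $\theta$, these ties give $d-1$ eigenvalues $\nu_i\ge1/4$. The remaining eigenvalue, in direction $\mathbf 1$, is $2e^{-B}/(1+e^{-B})^2$. Hence $\operatorname{Eff}\ge e^{-B/d}/4$.

## 7 Conclusion

In free MDPs of high dimension, designing without the reward costs a factor $B/e$ in worst-case D-efficiency. The ED-PBRL objective attains this price when its optimizer is used as a single policy with a random number of options.

Our guarantees concern Fisher information, and hence large-sample precision. The error term of Theorem 5.3 decays slowly, so the ranking of query sizes is asymptotic. Individual directions can remain exponentially weak, as Sec. 6 shows, so the polynomial bound does not extend to the A-criterion. We have not determined the sharp dependence on $H$ under truncated trajectory feedback.

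## Impact Statement

This work is theoretical and uses no human data. Its advice on query size assumes the logit model and ignores the effort of inspecting more options.

## A Appendix: Proofs and Derivations

We use the log-sum inequality in the form

$$\sum_h u_h\log\frac{v_h}{u_h}\le\Big(\sum_hu_h\Big)\log\frac{\sum_hv_h}{\sum_hu_h},$$

where terms with $u_h=0$ vanish.

### A.1 The Information Identity (Lemma 4.3)

Let $\Gamma(u)=\exp(-e^{-u})$ be the Gumbel distribution function and $\gamma=\Gamma'$. Apply $Z^{-2}=\int_0^\infty te^{-tZ}dt$ to $Z=\sum_le^{r(x_l)}$ and substitute $t=e^{-u}$. This gives

$$p_ip_j=\int_{\mathbb R}\gamma(u-r(x_i))\,\gamma(u-r(x_j))\prod_{l\ne i,j}\Gamma(u-r(x_l))\,du.$$

For independent $X\sim\pi^i_h$ and $X'\sim\pi^j_h$, define

$$F_i(u)=\mathbb E\,\Gamma(u-r(X)),\qquad D_{ij}(u)=\mathbb E\big[\gamma(u-r(X))\,\gamma(u-r(X'))\,(\phi(X)-\phi(X'))^{\otimes2}\big].$$

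By (1), running the policies independently yields

$$\mathbb EJ_h=\int\sum_{i<j}D_{ij}(u)\prod_{l\ne i,j}F_l(u)\,du.\tag{3}$$

If all $k$ policies equal $\pi$, then $F_l=F$. Bayes' rule gives $D_{ij}(u)=2f(u)^2\operatorname{Cov}(\phi(X)\mid U=u)$. Sum over the $\binom k2$ pairs and average over $k\sim\alpha$. ∎

### A.2 Leverage of the Optimal Policy (Lemma 5.1)

Let $\ell_h(x)=\|\phi(x)-\mu_h\|^2_{\Sigma^{-1}}$. Taking the trace of $\Sigma^{-1}\Sigma$ gives $\Lambda_0+\sum_h\mathbb E_{\pi_h}\ell_h=d$. Hence $\rho\ge1$.

The derivative of $\log\det\Sigma((1-t)\pi+t\pi')$ at $t=0$ is $\sum_h(\mathbb E_{\pi'_h}\ell_h-\mathbb E_{\pi_h}\ell_h)$. At $\pi=\pi^*$ it is nonpositive, so every feasible $\pi'$ satisfies

$$\sum_h\mathbb E_{\pi'_h}\ell_h\le d-\Lambda_0.$$

In a free MDP, let $\pi'$ attain all the maxima $\Lambda_h$ at once. This gives $\rho\le1$. In the other case, attain them one at a time. This gives $\Lambda_h\le d-\Lambda_0$ for each $h\ge1$, and so $\rho\le H$. ∎

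### A.3 The Smallest Eigenvalues (Theorem 5.2)

We sample a basis of options, count spanning trees on it, and average.

**Lemma A.1.** *Let $0<w_1\le\dots\le w_k\le e^Bw_1$. Then*

$$\prod_{i=2}^k\sum_{j<i}\frac{w_j}{w_i}\ \ge\ \frac{(k-1)!\;e^{-B}}{(1+\min(B,k-1))^{k-1}}.$$

*Proof.* Let $\bar w_i$ be the mean of $w_1,\dots,w_i$, and put $s_i=\log(\bar w_i/\bar w_{i-1})$. Then $s_i\ge0$ and $\sum_is_i\le B$. The $i$th factor is $(i-1)/t_i$, where

$$t_i=\frac{w_i}{\bar w_{i-1}}=ie^{s_i}-(i-1)=e^{s_i}\big(1+(i-1)(1-e^{-s_i})\big)\le e^{s_i}\big(1+(k-1)\min(s_i,1)\big).$$

By AM–GM, $\prod_it_i\le e^B\big(1+\sum_i\min(s_i,1)\big)^{k-1}$. The last sum is at most $\min(B,k-1)$. ∎

**Step 1: Reduction to pairs.** Order $\Omega_h=\operatorname{supp}\pi_h$ by increasing reward, breaking ties arbitrarily. Put $Q(x')=\pi_h\{x:x\le x'\}$, and choose $k$ with $\alpha_k\ge1/K$.

Suppose two given positions of a query of size $k$ hold $x<x'$. With probability at least $Q(x')^{K-2}$, all other options are at most $x'$. The two choice probabilities then have product at least $k^{-2}e^{r(x)-r(x')}$. There are $k(k-1)\ge k^2/2$ ordered pairs of positions, so

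$$\mathbb EJ_h\succeq\frac1{2K}\sum_{x<x'}\pi_h(x)\pi_h(x')\,c(x,x')\,(\phi(x)-\phi(x'))^{\otimes2},\tag{4}$$

where $c(x,x')=e^{r(x)-r(x')}Q(x')^{K-2}$.

**Step 2: Volume sampling.** Choose $W\in\mathbb R^{d\times n}$ such that $W^\top\Sigma W=\mathrm{Id}$ and $W^\top IW$ has eigenvalues $\nu_1,\dots,\nu_n$. Note that $WW^\top\preceq\Sigma^{-1}$. Put $N=n+H$, and treat the sets $\Omega_h$ as disjoint.

- For $x\in\Omega_h$, set $y(x)=W^\top(\phi(x)-\mu_h)$, $z(x)=(y(x),e_h)\in\mathbb R^N$ and $\eta(x)=\pi_h(x)$.
- Let $\Omega_0$ index the nonzero columns $y(x)$ of $\sqrt\lambda\,W^\top$. For these, set $z(x)=(y(x),0)$ and $\eta(x)=1$.

Then $\sum_x\eta(x)z(x)^{\otimes2}=\mathrm{Id}$. Write $l(x)=\|z(x)\|^2$. For $h\ge1$ we have $l\le L_h:=1+\Lambda_h$ on $\Omega_h$. Also $\sum_{\Omega_0}l\le L_0:=\Lambda_0$.

Draw an $N$-element set $S$ with probability $\Delta(S)^2\prod_{x\in S}\eta(x)$, where $\Delta(S)=|\det(z(x))_{x\in S}|$. By Cauchy–Binet, this is a probability distribution. It is determinantal (Lyons, 2003): $\Pr(A\subseteq S)$ is the Gram determinant of the vectors $\sqrt{\eta(x)}\,z(x)$ for $x\in A$. Thus, for $x\ne x'$,

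$$\Pr(x\in S)=\eta(x)l(x),\qquad\Pr(x,x'\in S)\le\eta(x)l(x)\,\eta(x')l(x').\tag{5}$$

Let $S_h=S\cap\Omega_h$, $k_h=|S_h|$ and $n_h=\mathbb Ek_h$, so that $n_h\le L_h$. Since $\Delta(S)>0$, we have $1\le k_h\le n+1$ for $h\ge1$. Define

$$M_S=\sum_{x\in S_0}\frac{y(x)^{\otimes2}}{l(x)}+\sum_{h=1}^H\frac1{2KL_h^2}\sum_{\substack{x,x'\in S_h\\x<x'}}c(x,x')\,(y(x)-y(x'))^{\otimes2}.$$

Equations (4) and (5) give $\mathbb EM_S\preceq W^\top IW$. By concavity of $\log\det$,

$$\sum_{i\le n}\log\nu_i\ge\mathbb E\log\det M_S.$$

**Step 3: Counting trees.** Pick a root $o_h\in S_h$ for each $h\ge1$. Let $Y$ be the $n\times n$ matrix with columns $y(x)$ for $x\in S_0$ and $y(x)-y(o_h)$ for $x\in S_h\setminus\{o_h\}$. Column subtraction shows that $|\det Y|=\Delta(S)$.

We have $M_S=YDY^\top$ with $D$ block diagonal. Its blocks are the numbers $1/l(x)$ and the reduced weighted Laplacians on the sets $S_h$. The matrix-tree theorem gives

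$$\det M_S=\Delta(S)^2\prod_{x\in S_0}l(x)^{-1}\prod_{h=1}^H(2KL_h^2)^{-(k_h-1)}\,\tau_h,$$

where $\tau_h$ is the sum, over spanning trees of $S_h$, of the product of the edge weights $c$.

Keep only the trees in which every element except the smallest chooses one smaller parent. With $b=\min(B,n)$, Lemma A.1 gives

$$\tau_h\ge(k_h-1)!\;e^{-B}(1+b)^{-(k_h-1)}\prod_{x\in S_h}Q(x)^{K-2}.$$

**Step 4: Averaging.** We need three estimates.

*(i) Volume.* List $S$ in uniformly random order. The resulting law has nonnegative relative entropy with respect to $N$ independent draws from $\eta l/N$. Since $N!\ge(N/e)^N$, this implies

$$\mathbb E\log\Delta(S)^2\ge-N+\mathbb E\sum_{x\in S}\log l(x).$$

The terms from $S_0$ cancel the factors $l(x)^{-1}$ in $\det M_S$. For $h\ge1$, equation (5) and Jensen's inequality give

$$\mathbb E\sum_{x\in S_h}\log l(x)=\mathbb E_{\pi_h}[l\log l]\ge n_h\log n_h\ge(n_h-1)\log n_h.$$

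*(ii) Factorials.* We have $(k-1)!\ge(k/e)^{k-1}$, and $(k-1)\log k$ is convex. Hence

$$\mathbb E\log(k_h-1)!\ge(n_h-1)(\log n_h-1).$$

*(iii) Quantiles.* The probability measure $\hat\pi=\pi_hl/n_h$ has distribution function $\hat Q\le(L_h/n_h)Q$. Also $\mathbb E_{\hat\pi}\log\hat Q\ge\int_0^1\log q\,dq=-1$. Hence

$$\mathbb E\sum_{x\in S_h}\log Q(x)=n_h\,\mathbb E_{\hat\pi}\log Q\ge-n_h\Big(1+\log\frac{L_h}{n_h}\Big).$$

Combine these estimates, using $\sum_{h\ge1}(n_h-1)\le n$:

$$\mathbb E\log\det M_S\ge-HB-n\log(1+b)-N(K+\log2K)-K\sum_{h=1}^Hn_h\log\frac{L_h}{n_h}.$$

Add the nonnegative term $h=0$ to the last sum. The log-sum inequality bounds the result by

$$N\log\frac{\rho d+H}{n+H}\le N\log\frac{\rho d}n.$$

Finally, use $N\le2n$, divide by $n$ and exponentiate. ∎

### A.4 The Sharp Constant (Theorem 5.3)

**Lemma A.2.** *If $Z\in[0,B]$ is independent of a standard Gumbel variable $G$, then $U=Z+G$ has differential entropy at most $\log(B+8)$.*

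*Proof.* Consider the function equal to $3e^u$ for $u<0$, to $1$ on $[0,B]$, and to $5e^{B-u}$ for $u>B$. Its integral is $B+8$. By Gibbs' inequality, the entropy of $U$ is at most

$$\log(B+8)+\mathbb E[U-B-\log5;\ U>B]+\mathbb E[-U-\log3;\ U<0].$$

Let $s\ge0$. The bounds $(1-e^{-1})e^{-s}\le\Pr(G>s)\le e^{-s}$ give

$$\mathbb E[G-s\mid G>s]\le(1-e^{-1})^{-1}<\log5.$$

For $t\ge0$ we have $\Pr(G<-s-t\mid G<-s)=\exp(-e^s(e^t-1))\le e^{-t}$, and so

$$\mathbb E[-G-s\mid G<-s]\le1<\log3.$$

Conditioning on $Z$ shows that both expectations in the entropy bound are nonpositive. ∎

**Step 1: Rounding rewards.** Put $\delta=\sqrt\beta$. At each step, shift the rewards into $[0,B]$ and round them down to multiples of $\delta$. Call the result $\tilde r$, and let $\tilde I$ be the information computed from (1) with these rewards. Each original choice probability is at least $e^{-\delta}$ times its rounded version, so $I\succeq e^{-2\delta}\tilde I$.

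Let $n=H(\lfloor B/\delta\rfloor+1)$ and $m=d-n$. Then $n\ge H$ and $\varepsilon:=n/d\le\delta<1$.

There are at most $n$ vectors of the form $\mathbb E_{\pi_h}[\phi-\mu_h\mid\tilde r=s]$. Choose $W\in\mathbb R^{d\times m}$ with columns orthogonal to all of them and with $W^\top\Sigma W=\mathrm{Id}$.

At step $h$, put $y=W^\top(\phi(X)-\mu_h)$ and $U=\tilde r(X)+G$, and write $\mathbb E_h$ for the expectation over $X\sim\pi_h$ and $G$. Then $\mathbb E_h[y\mid U]=0$ and $\|y\|^2\le\Lambda_h$. Let $f_h$ and $F_h$ be the density and distribution function of $U$, and set $\omega_h=f_h\,g_\alpha(F_h)$. Lemma 4.3 gives

$$W^\top\tilde IW=\sum_h\mathbb E_h[\omega_h(U)\,yy^\top]+\lambda W^\top W,\qquad\mathrm{Id}=\sum_h\mathbb E_h[yy^\top]+\lambda W^\top W.$$

**Step 2: The remaining directions.** For a unit eigenvector $v$ of $W^\top\tilde IW$, these identities express its eigenvalue as an average of the values $\omega_h(U)$ and $1$. The weights are $(v^\top y)^2$ and $\lambda\|Wv\|^2$. Apply Jensen's inequality and sum over an orthonormal eigenbasis:

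$$\log\det W^\top\tilde IW\ge\sum_h\mathbb E_h\big[\|y\|^2\log\omega_h(U)\big].$$

Let $m_h=\mathbb E_h\|y\|^2$, and discard steps with $m_h=0$. Put $\rho_h=\Lambda_h/m_h\ge1$. Let $\hat f$ and $\hat F$ describe the law of $U$ when $X$ is drawn from $\pi_h\|y\|^2/m_h$. Then $\hat f\le\rho_hf_h$ and $\hat F\le\rho_hF_h$.

The polynomial $g_\alpha$ has nonnegative coefficients and degree at most $K-2$. Therefore $\omega_h\ge\rho_h^{1-K}\hat f\,g_\alpha(\hat F)$. Under the reweighted law, $\hat F(U)$ is uniform and Lemma A.2 applies. Thus

$$\mathbb E_h\big[\|y\|^2\log\omega_h(U)\big]\ge m_h\Big(\log\frac{a(\alpha)}{B+8}-(K-1)\log\frac{\Lambda_h}{m_h}\Big).$$

Put $m_0=\lambda\operatorname{tr}W^\top W\le\Lambda_0$, so that $\sum_{h\ge0}m_h=m$. Since $a(\alpha)\le e$, the expression on the right is nonpositive for $h=0$, and we may add it to the sum. The log-sum inequality and Cauchy interlacing now give

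$$\sum_{i>n}\log\nu_i\ge\log\det W^\top IW\ge m\Big(\log\frac{a(\alpha)}{B+8}-2\delta-(K-1)\log\frac\rho{1-\varepsilon}\Big).\tag{6}$$

**Step 3: Combining the two parts.** Theorem 5.2 and $\log2K\le K$ give

$$\sum_{i\le n}\log\nu_i\ge-HB-n\Big(\log(B+8)+4K+2K\log\frac\rho\varepsilon\Big).\tag{7}$$

Add (6) and (7). Use $\log a(\alpha)\le1$, $(1-\varepsilon)\log\frac1{1-\varepsilon}\le\varepsilon$ and $HB/d\le\delta$ to obtain

$$\frac1d\sum_i\log\nu_i\ge\log\frac{a(\alpha)}{\rho^{K-1}(B+8)}-3\delta-K\varepsilon\Big(5+2\log\frac\rho\varepsilon\Big).$$

The function $\varepsilon(5+2\log(\rho/\varepsilon))$ increases on $(0,1]$. Replace $\varepsilon$ by $\delta=\sqrt\beta$ and use $3\le2K$. ∎

### A.5 The Simplex Instance (Theorem 4.4)

Label the options $0,\dots,d$. Since $\det\Sigma(\pi)=\prod_x\pi(x)$, the policy $\pi^*$ is uniform and

$$\operatorname{Eff}=C_d\,d\,(\det I)^{1/d}\le C_d\operatorname{tr}I.$$

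Any reward vector is realized, up to a shift, by $\theta_x=r_x-r_0$. Let $P_x$ be the total probability of choosing a copy of $x$ in a query. Then $I_{xx}=\mathbb E_\xi[P_x(1-P_x)]$, and $P_x(1-P_x)=\partial P_x/\partial r_x$.

For parts 1 and 2, draw $r_x=Bq_x$ with $q_x$ independent and uniform on $[0,1]$. Let $\psi$ be smooth on $[0,1]$ and positive on $[0,1)$, with integrable logarithm. Hadamard's inequality $\det I\le\prod_xI_{xx}$ and Jensen's inequality give

$$\inf_{\Theta_B}\log\operatorname{Eff}\le\mathbb E\log\operatorname{Eff}\le\log C_d+\log\mathbb E\sum_{x=1}^d\psi(q_x)I_{xx}-\int_0^1\log\psi.\tag{8}$$

For a fixed query, integration by parts in $q_x$ gives

$$B\,\mathbb E[\psi(q_x)P_x(1-P_x)]=\psi(1)\,\mathbb E[P_x\mid q_x=1]-\psi(0)\,\mathbb E[P_x\mid q_x=0]-\mathbb E[\psi'(q_x)P_x].\tag{9}$$

**Part 1.** Take $\psi(q)=1-q$. The right side of (9) is at most $\mathbb EP_x$, and these terms sum to at most 1. The design does not depend on the rewards, so we may average over queries. Then (8) gives the bound $C_d\,e/B$.

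**Part 2.** Suppose the query has $k\ge2$ distinct options, including $x$. As $B\to\infty$, dominated convergence gives $\mathbb E[P_x\mid q_x=q]\to q^{k-1}$ for every $q\in[0,1]$. So (9) tends to

$$\psi(1)-\int_0^1\psi'(q)q^{k-1}dq=\int_0^1\psi(q)(k-1)q^{k-2}dq.$$

The convergence is uniform over queries and over $d$, because queries of size at most $K$ have finitely many multiplicity patterns. Queries with one distinct option contribute zero. Summing over $x$ and averaging over queries gives

$$B\,\mathbb E\sum_x\psi(q_x)I_{xx}\le\int_0^1\psi\,g_\alpha+o(1).$$

Take $\psi=1/(g_\alpha+t)$ with $t>0$. Then (8) yields

$$\limsup\ B\inf_{\Theta_B}\operatorname{Eff}\le\exp\int_0^1\log(g_\alpha+t).$$

Let $t\downarrow0$.

**Part 3.** Assign the rewards $0,B/d,\dots,B$ in uniformly random order. Two given distinct options have ranks differing by $j$ with probability at most $2/d$. Also

$$\sum_xP_x(1-P_x)=\sum_{i,j:\,x_i\ne x_j}p_ip_j,\qquad p_ip_j\le e^{-|r(x_i)-r(x_j)|}.$$

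Hence $\mathbb E\operatorname{tr}I\le K^2\frac2d\sum_{j\ge1}e^{-jB/d}$. The claim follows from $\operatorname{Eff}\le4\operatorname{tr}I$.

**Part 4.** Let $\delta=\sqrt{B/d}<1$. Partition the options into $R\le B/\delta+1$ nonempty consecutive reward bins of width at most $\delta$, with sizes $n_1,\dots,n_R$. Pick one representative per bin.

Show all of bin $j$ with probability $(1-\delta)n_j/(d+1)$. Show each pair of consecutive representatives with probability $\delta/R$. Use the remaining probability arbitrarily.

The matrix $I$ is a reduced Laplacian. Edges inside bin $j$ have weight at least $c/((d+1)n_j)$, where $c=(1-\delta)e^{-2\delta}$. The edges between consecutive representatives have weights whose product is at least $(\delta/4R)^{R-1}e^{-B}$.

Count the trees made of these edges and one spanning tree per bin. Cayley's formula and AM–GM give

$$\operatorname{Eff}^{\,d}=(d+1)^{d+1}\det I\ge c^d\Big(\prod_j\frac{d+1}{n_j}\Big)\Big(\frac\delta{4R}\Big)^{R-1}e^{-B}\ge c^d(\delta/4)^{R-1}e^{-B}.$$

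Since $(R-1)/d\le\delta$, we get $\operatorname{Eff}\ge c\,(\delta/4)^\delta e^{-\delta^2}\to1$. The bound $\operatorname{Eff}\le1$ was shown in Sec. 3.3. ∎

### A.6 Mixing the Policies (Theorem 5.4)

**Step 1: The inequality.** Use (3) at each step. For the mixture, the corresponding quantities are

$$\bar F=\frac1K\sum_iF_i,\qquad\bar D=\frac1{K^2}\sum_{i,j}D_{ij}\succeq\frac2{K^2}\sum_{i<j}D_{ij}.$$

For $K\ge3$, AM–GM gives $\bar F^{K-2}\ge(1-2/K)^{K-2}\prod_{l\ne i,j}F_l$. For $K=2$, both sides are read as 1. Therefore

$$\binom K2\bar D\,\bar F^{K-2}\succeq\kappa_K\sum_{i<j}D_{ij}\prod_{l\ne i,j}F_l.$$

Integrate, sum over steps and add the regularizer. The bound $\kappa_K>e^{-2}$ is clear for $K=2$. For $K\ge3$ it follows from

$$2+\log\kappa_K=\sum_{j\ge1}\frac1{jK^j}\Big(\frac{2^{j+1}}{j+1}-1\Big)>0.$$

**Step 2: Optimality.** Take $H=1$, $\lambda=0$, options $\pm e_1,\pm e_2$ and $\theta=Me_2$. Policy 1 outputs $e_1$ with probability $t$, and otherwise $e_2$. Policy 2 outputs $-e_1$ with probability $t$, and otherwise $e_2$. All other policies output $-e_2$.

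As $M\to\infty$, a query contributes to $I_{11}$ only if it contains $e_1$ and $-e_1$ but not $e_2$. The limit of $I_{11}$ is $t^2$ for $\xi$. For $\bar\xi$ it is

$$K(K-1)(t/K)^2(1-2/K)^{K-2}+O(t^3)=\kappa_Kt^2+O(t^3).$$

Let $t\to0$. ∎

### A.7 The Minimax Values (Theorems 4.1 and 4.2)

In a free MDP, $\rho=1$ at $\pi^*$ by Lemma 5.1.

**Theorem 4.1.** In this regime $\beta\to0$. For fixed $\alpha$, Theorem 5.3 gives the lower bound $(a(\alpha)-o(1))/B$, uniformly over instances. On the simplex instance, independent draws contain a repeat with probability at most $K^2/d$. So Theorem 4.4(2) gives the matching upper bound.

For the minimax value, take $\alpha^{(K)}$ with $K=\lceil\beta^{-1/4}\rceil$. Equation (2) and Theorem 5.3 give $(e-o(1))/B$, which Theorem 4.4(1) matches.

Dividing by $\sup_{\xi'}\operatorname{Eff}(\xi',\theta)\le1$ preserves the lower bounds. By Theorem 4.4(4), it changes the upper bounds by a factor $1+o(1)$.

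**Theorem 4.2.** The lower bound is Theorem 5.2 with $n=d$ and two options per query. For $B\le1$, the upper bound follows from $\operatorname{Eff}\le1$. For $B\ge1$, it follows from Theorem 4.4(3) and

$$d(e^{B/d}-1)\ge\tfrac14\,e^{B/d}\big(1+\min(B,d)\big).\qquad∎$$
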